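# Effective Width of Neural Gradient Flows: A Sharp Law for Width, Weight Bound and Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural minimizing movement scheme (MMS) performs each implicit Euler step of a gradient flow over a fixed class of networks. We ask how much of the network's width the scheme can use when every step is solved to global optimality. For shallow ReLU$^k$ networks on $\mathbb S^d$ with width $m$, outer weights of $\ell^1$-norm at most $M\in[1,\infty]$, and time step $\tau$, the answer is
$$m_{\rm eff}=m\,\max\big\{(\tau/M)^{\frac{2d}{2d+2k+1}},\ \tau^2\big\}.$$
Over smooth, strongly convex energies whose minimizer lies in the unit variation ball, the worst limiting error is $\min\{1,m_{\rm eff}^{-\frac12-\frac{2k+1}{2d}}\}$, up to constants independent of $m$, $M$ and $\tau$. The upper bound holds from every initial network, with no assumption on Jacobians or locality. The lower bound is attained by a quadratic energy from the zero network. The scheme therefore obeys an inverse CFL condition. For least squares, the critical step is $m^{-1-\frac{2k+1}{2d}}$ with a fixed weight bound and $m^{-1/2}$ without one. Below it, the scheme can converge to a function that is not the gradient flow.

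**Keywords:** minimizing movement scheme, shallow neural networks, global convergence, variation space, unbiased sparsification, pinning

## 1 Introduction

Consider the minimization of an energy $\mathcal F$ on a real Hilbert space $\mathcal H$ through the gradient flow $\dot u=-\nabla\mathcal F[u]$. Throughout, $\mathcal F$ is $1$-strongly convex, its gradient is $\kappa$-Lipschitz, and its minimizer is $u^*$. Any other convexity constant can be absorbed into the unit of time.

### 1.1 The Exact and the Neural MMS

For $0<\tau\le1$ put
$$G(y;v)=\frac{\|y-v\|^2}{2\tau}+\mathcal F[y].$$
The exact MMS is $u^{n+1}=\operatorname{argmin}_{\mathcal H}G(\cdot\,;u^n)$. The neural MMS (Park et al., 2023; Hu et al., 2024) replaces $\mathcal H$ by a class $\mathcal N$ of networks. We call $(v^n)_{n\ge0}\subset\mathcal N$ a *neural MMS sequence with tolerance* $\zeta\ge0$ if
$$G(v^{n+1};v^n)\le\inf_{y\in\mathcal N}G(y;v^n)+\zeta\qquad(n\ge0).\tag{1}$$
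The tolerance is zero unless it is mentioned.

Zheng, Wang and Yang (2026) prove, under local geometric hypotheses, that a Gauss–Newton flow solves (1). They also show that the iterates reach a neighborhood of $u^*$ of radius about $\varepsilon/\tau$, where $\varepsilon$ is an assumed bound on the distance between the neural and exact proximal maps along the trajectory.

The size of $\varepsilon$ is not determined by approximating the solution alone. The network $v^n$ already occupies all the neurons, and the proximal term charges $1/\tau$ for releasing any of them. This suggests our question: *what fraction of the width remains available to the scheme?*

### 1.2 Shallow Networks and the Error Floor

Fix integers $d\ge1$ and $k\ge0$, and let $\mathcal H=L^2(\mathbb S^d)$ with the normalized surface measure. For $\theta\in\mathbb S^d$ let $\varphi_\theta(x)=(\theta\cdot x)_+^k$, read as a Heaviside function when $k=0$. By homogeneity, this is also the geometry of bias-free networks with Gaussian inputs. Define
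$$\mathcal N_m^M=\Big\{\sum_{i=1}^m a_i\varphi_{\theta_i}:\ \theta_i\in\mathbb S^d,\ \sum_i|a_i|\le M\Big\},\qquad \mathcal N_m=\mathcal N_m^\infty .$$
Let $\mathcal B_0=\bigcup_m\mathcal N_m^1$. Its closure $\mathcal B$ is the unit variation ball. Set
$$s=\frac{2k+1}{2d},\qquad \alpha=\frac12+s .$$
Functions in $\mathcal B$ are approximated from $\mathcal N_m^1$ at the rate $m^{-\alpha}$.

For $M\in[1,\infty]$, the *error floor* is
$$\mathcal E_\kappa(m,M,\tau)=\sup\ \limsup_{n\to\infty}\|v^n-u^*\| .$$
The supremum is over all energies as above with $u^*\in\mathcal B$, and all neural MMS sequences in $\mathcal N_m^M$. The *effective width* is
$$m_{\rm eff}=m\,\max\big\{(\tau/M)^{1/(1+s)},\ \tau^2\big\}.\tag{2}$$
For $M<\infty$ the class is compact, so the infimum in (1) is attained. For $M=\infty$ it need not be, which is one reason to allow $\zeta>0$.

### 1.3 Main Results

**Theorem 1 (Effective-width law).** *Let $\kappa>1$. For all $m\ge1$, $M\in[1,\infty]$ and $\tau\in(0,1]$,*
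$$\mathcal E_\kappa(m,M,\tau)\asymp\min\{1,\ m_{\rm eff}^{-\alpha}\},$$
*with constants that depend only on $d$, $k$ and $\kappa$.*

Its ingredients and consequences are the following.

- **Unbiased removal of neurons (Lemmas 3 and 4).** A wide network is an average of narrower ones. We bound the variance once by the weights and once by the $L^2$-norm. The two bounds produce the two terms of (2).
- **Global error propagation (Theorem 6).** From any initial network, the neural iterates approach an exact trajectory in $\mathcal B$ geometrically, up to an error $O(m_{\rm eff}^{-\alpha})$.
- **Pinning (Theorem 8).** This error is attained, although each subproblem has a unique global minimizer and is solved exactly.
- **Choice of the step (Corollaries 10 and 11).** For least squares, we find the critical step for convergence to the flow. With a fixed weight bound, we also find the best accuracy that any step can give.

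Substituting the approximation rate for $\varepsilon$ would suggest a floor of $m^{-\alpha}\tau^{-1}$. The true floor, when it is below one, is $m^{-\alpha}\tau^{-(1+2s)/(2+2s)}$ for fixed $M$ and $m^{-\alpha}\tau^{-(1+2s)}$ for $M=\infty$. The first is better than this guess and the second is worse. In particular, enlarging the model class by dropping the weight bound makes the worst case worse.

**Scope of this paper.** We study the outer iteration at the population level, and do not address the cost of solving (1). Matching bounds are proved for ReLU$^k$ networks on the sphere. An upper bound for finite $M$ holds for arbitrary bounded neurons (Remark 7).

### 1.4 Related Work

We group earlier work into three strands. Table 1 compares the closest results.

**(i) Neural time stepping.** Zhang et al. (2024) give a posteriori bounds for sequential-in-time training. They identify collapse of the tangent space as a failure of schemes that optimize before discretizing. Our obstruction affects schemes that discretize first, and it occurs at networks with injective Jacobian. Liu, Papapantoleon and Rou (2025) let the width tend to infinity at each fixed time step. Dumont, Lacombe and Vialard (2026) prove long-time convergence of an implicit scheme as the model class grows, again for fixed $\tau$. Pinning of minimizing movements at small steps is known for lattice energies (Braides, 2014). We know of no earlier sharp joint rate in width and step for networks.

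**(ii) Thresholding.** Iterative hard thresholding with sparsity $m$ competes with sparsity of order $m/\kappa^2$ (Jain, Tewari and Kar, 2014). Liu and Barber (2020) show that this is sharp, using a variational inequality against sparser competitors and energies built around bad stationary points. We use both ideas, and the term $m\tau^2$ is the analogue of their ratio. Their setting is an orthonormal basis or a singular value decomposition, whereas neurons can be arbitrarily coherent.

**(iii) Approximation and compression.** Sampling arguments for networks go back to Maurey and Barron (1993). Siegel and Xu (2024) prove the sharp rate $m^{-\alpha}$ on bounded domains. The random walk in Lemma 3 is in the spirit of balanced sampling (Deville and Tillé, 2004). Compressing one network to make room for another is the device used by Freeman and Bruna (2017) and Baturin (2026) to connect sublevel sets. We need the compression to be unbiased, with sharp variance.

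| Reference | Setting | Conclusion |
|---|---|---|
| Zheng et al. (2026) | Local hypotheses, assumed precision $\varepsilon$ | Floor $O(\varepsilon/\tau)$ |
| Dumont et al. (2026) | Fixed $\tau$, growing class | Convergence to the minimizer |
| Liu and Barber (2020) | Sparse vectors, low-rank matrices | Sharp sparsity ratio |
| This paper | Free neurons, any initial network | Floor $\asymp\min\{1,m_{\rm eff}^{-\alpha}\}$ |

*Table 1: Guarantees for iterations constrained to a nonlinear class.*

### 1.5 Notation and Organization

The constants in $\lesssim$ and $\asymp$, and those written $c$ or $C$, depend only on $d,k,\kappa$ unless stated otherwise. We write $B(y,h)$ for an open ball in $\mathbb R^d$ and $H^\sigma$ for a Sobolev space. We put $\beta=\alpha d=k+\frac{d+1}2$.

Section 2 studies the model class. Sections 3 and 4 prove the upper and lower bounds, and Section 5 applies them to the choice of $\tau$. Appendix A contains the deferred proof of Lemma 4.

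## 2 Geometry of the Model Class

This section measures the cost of freeing a neuron. We first identify $L^2$-norms of networks with negative Sobolev norms of their weights, and then give two removal procedures.

### 2.1 Test Functions in Parameter Space

Parametrize the open upper hemisphere by $\theta(y)=(y,1)/\sqrt{1+|y|^2}$ for $y\in\mathbb R^d$, and write $\Phi(y)=\varphi_{\theta(y)}$. We call $y$ the *site* of both neurons $\varphi_{\pm\theta(y)}$. Neurons on the equator have no site.

**Lemma 2.**

(a) *For $g\in\mathcal H$, the function $y\mapsto\langle g,\Phi(y)\rangle$ agrees on $B(0,2)$ with an element of $H^\beta(\mathbb R^d)$ of norm $\lesssim\|g\|$. Moreover, $\Phi\in C^{k,1/2}(B(0,2);\mathcal H)$.*

(b) *There is a linear map $\psi\mapsto g_\psi\in\mathcal H$, defined for $\psi\in H^\beta$ supported in $B(0,2)$, such that*
$$\langle g_\psi,\Phi(y)\rangle=\psi(y)\quad(y\in\mathbb R^d),\qquad\|g_\psi\|\asymp\|\psi\|_{H^\beta}.$$
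*The function $g_\psi$ has parity $(-1)^{k+1}$ and is orthogonal to the equatorial neurons. If $\psi$ is smooth, then so is $g_\psi$, and $g_\psi\in C\|\psi\|_{H^{2\beta}}\,\mathcal B$.*

(c) *For each $n\ge1$, some subspace of dimension less than $n$ is within distance $Cn^{-s}$ of every $\varphi_\theta$.*

**Proof.** By the Funk–Hecke formula, the operator $Tg(\theta)=\langle g,\varphi_\theta\rangle$ multiplies spherical harmonics of degree $\ell$ by a number $\lambda_\ell$. It is known that $|\lambda_\ell|\lesssim(1+\ell)^{-\beta}$ for all $\ell$, and that $|\lambda_\ell|\asymp(1+\ell)^{-\beta}$ when $\ell-k$ is odd (Bach, 2017, Appendix D; Liu, Mao and Xu, 2025, Section 3). Hence $T$ maps $L^2$ boundedly into $H^\beta(\mathbb S^d)$. On functions of parity $(-1)^{k+1}$, it is an isomorphism $H^\sigma\to H^{\sigma+\beta}$.

This gives the first claim of (a). The map $\Phi$ is $C^k$ by dominated convergence. The Hölder bound follows by duality from $H^\beta(\mathbb R^d)\subset C^{k,1/2}$.

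For (b), transfer $\psi$ to the upper hemisphere, extend it with parity $(-1)^{k+1}$, and apply $T^{-1}$. The resulting identity holds at every point because both sides are continuous. For smooth $\psi$, inverting once more gives $g_\psi=\int p(\theta)\varphi_\theta\,d\theta$ with $\|p\|_{L^1}\le\|p\|_{L^2}\lesssim\|\psi\|_{H^{2\beta}}$.

For (c), the harmonics of degree less than $L$ span a space of dimension $\lesssim L^d$. Its squared distance from $\varphi_\theta$ is $\lesssim\sum_{\ell\ge L}(1+\ell)^{d-1-2\beta}\lesssim(1+L)^{-2sd}$. ∎

### 2.2 Unbiased Removal of Neurons

**Lemma 3 (Removal controlled by the weights).** *Let $v\in\mathcal N_n^A$ with $A<\infty$, and let $1\le j\le n$. There is a random $V\in\mathcal N_j^A$ with*
$$\mathbb EV=v,\qquad\mathbb E\|V-v\|^2\lesssim A^2\sum_{i=j+1}^n i^{-2-2s}.$$

**Proof.** Martingale increments are orthogonal, so it suffices to pass from $i\ge2$ neurons to $i-1$ with variance $\lesssim A^2i^{-2-2s}$.

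Write the network as $\sum_q a_qh_q$ with $a_q>0$ and $h_q\in\{\pm\varphi_\theta\}$. Order the weights increasingly, and let $p=\lfloor i/2\rfloor+1$. Then $a_1,\dots,a_p\le2A/i$. By Lemma 2(c), there is an orthogonal projector $\Pi$ of rank less than $\lfloor p/2\rfloor$ with $\|(I-\Pi)h_q\|\le\delta$ for all $q$, where $\delta\lesssim i^{-s}$.

For $c\in\mathbb R^p$ write $Uc=\sum_{q\le p}c_qh_q$. Let $Q$ be the orthogonal projector of $\mathbb R^p$ onto
$$\Big\{c:\ \sum_q c_q=0,\ \Pi Uc=0\Big\}.$$
Then $\operatorname{tr}Q\ge p/2$, so
$$\sum_lQ_{ll}^2\ge\frac p4,\qquad\sum_l\|UQe_l\|^2\le\|(I-\Pi)U\|_{\rm HS}^2\le p\delta^2 .$$
Some $l$ therefore has $Q_{ll}>0$ and $\|UQe_l\|\le2\delta Q_{ll}$. The vector $c=Qe_l/Q_{ll}$ satisfies $c_l=1$, $\sum_q c_q=0$ and $\|Uc\|\le2\delta$.

Let $t=\min_{c_q\ne0}a_q/|c_q|$, so that $t\le a_l\le2A/i$. Replace $a$ by $a\pm tc$ with a fair random sign. The weights stay nonnegative and keep their sum. With probability at least $1/2$, one of them vanishes.

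Repeat the whole step until a weight vanishes. This is a bounded martingale, and the expected number of rounds is at most two. Its total variance is at most $2(4A\delta/i)^2$. ∎

Lemma 3 is weak when large weights cancel. The next estimate depends on neither the size of the weights nor the separation of the neurons.

**Lemma 4 (Midpoint lemma).** *There are $n_0$ and $C_1$, depending only on $d$ and $k$, with the following property. If $n\ge n_0$, $A<\infty$ and $v\in\mathcal N_n^A$, then some $z\in\mathcal H$ satisfies*
$$v\pm z\in\mathcal N_{n-1}^{(1+C_1/n)A},\qquad\|z\|^2\le\frac{C_1}n\|v\|^2 .$$

**Proof sketch (full proof in Appendix A).** We find $cn$ separated shells in parameter space, each containing sufficiently many neurons. After their moments of order at most $k$ are removed, the corresponding pieces of $v$ have total squared norm $\lesssim\|v\|^2$. Restoring these moments takes a bounded number of neurons. The difference of two small pieces is $z$.

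## 3 Global Error Propagation

On a convex class, one would compare $v^{n+1}$ with a point on the segment toward $u^{n+1}$. We show that it is enough to follow this segment in expectation, for a fraction
$$\eta=\frac{\tau}{2(1+\kappa\tau)}\asymp\tau$$
of its length. Section 2 then supplies the random competitors.

### 3.1 Comparison with Random Competitors

**Proposition 5.** *Let $\mathcal N,\mathcal W\subset\mathcal H$ and $b\ge0$. Suppose that for all $v\in\mathcal N$ and $w\in\mathcal W$ there is a random $Y\in\mathcal N$ with*
$$\mathbb EY=v+\eta(w-v),\qquad\mathbb E\|Y-v\|^2\le\eta^2\big(2\|v-w\|^2+b^2\big).\tag{3}$$
*If the exact iterates lie in $\overline{\mathcal W}$, then every neural MMS sequence with tolerance $\zeta$ satisfies*
$$\|v^n-u^n\|^2\le(1+\tau)^{-n}\|v^0-u^0\|^2+\frac{b^2}2+\frac{2\zeta}\eta .$$

**Proof.** The gradient of $G(\cdot\,;v^n)$ is Lipschitz with constant $1/\tau+\kappa=1/(2\eta)$. Put $g=\nabla G(v^{n+1};v^n)$. By (1),
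$$-\zeta\le\langle g,y-v^{n+1}\rangle+\frac1{4\eta}\|y-v^{n+1}\|^2\qquad(y\in\mathcal N).$$
Insert the variable $Y$ associated with $(v^{n+1},w)$ and take expectations. This gives
$$\langle g,v^{n+1}-w\rangle\le\frac12\|v^{n+1}-w\|^2+\frac{b^2}4+\frac\zeta\eta .\tag{4}$$
By continuity, (4) holds for all $w\in\overline{\mathcal W}$, and in particular for $w=u^{n+1}$.

Let $e^n=v^n-u^n$. Since $\nabla G(u^{n+1};u^n)=0$,
$$g=\frac{e^{n+1}-e^n}\tau+\nabla\mathcal F[v^{n+1}]-\nabla\mathcal F[u^{n+1}].$$
Strong convexity yields
$$\langle g,e^{n+1}\rangle\ge\frac{\|e^{n+1}\|^2-\|e^n\|^2}{2\tau}+\|e^{n+1}\|^2 .$$
With (4), we obtain $(1+\tau)\|e^{n+1}\|^2\le\|e^n\|^2+\tau(b^2/2+2\zeta/\eta)$. Iterating proves the claim. ∎

### 3.2 The Upper Bound

**Theorem 6 (Global tracking).** *There is a constant $C_0$ with the following property. If $m_{\rm eff}\ge C_0$ and the exact iterates lie in $\mathcal B$, then every neural MMS sequence in $\mathcal N_m^M$ with tolerance $\zeta$ satisfies*
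$$\|v^n-u^n\|^2\le(1+\tau)^{-n}\|v^0-u^0\|^2+C\big(m_{\rm eff}^{-2\alpha}+\zeta/\tau\big).$$
*Moreover, $\mathcal E_\kappa(m,M,\tau)\lesssim\min\{1,m_{\rm eff}^{-\alpha}\}$ for all $m$, $M$, $\tau$ and $\kappa\ge1$.*

**Proof.** We verify (3) with $\mathcal W=\mathcal B_0$. Let $v\in\mathcal N_m^M$ and $w\in\mathcal B_0$. For each $j\ge1$, Lemma 3 gives a random $W\in\mathcal N_j^1$ with mean $w$ and variance $\lesssim j^{-2\alpha}$. We make room for $W$ in two ways.

*First construction.* Suppose that $j=\lfloor\frac m2(\eta/M)^{1/(1+s)}\rfloor\ge1$. Lemma 3 gives $V\in\mathcal N_{m-j}^M$, independent of $W$, with mean $v$ and variance
$$\lesssim M^2j\,m^{-2-2s}\lesssim\eta^2j^{-2\alpha}.$$
Then $Y=(1-\eta)V+\eta W$ lies in $\mathcal N_m^M$ and satisfies (3) with $b\lesssim j^{-\alpha}$.

*Second construction.* Suppose that $M\ge4/\eta$ and $j=\lfloor c\eta^2m\rfloor\ge1$. We fix $c$ so small that these conditions imply
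$$m-j\ge m/2\ge n_0,\qquad(1+2C_1/m)^{2j}\le1+\eta^2 .$$
Start from $X=v-W\in\mathcal N_{m+j}^{M+1}$ and apply Lemma 4 $2j$ times, with independent fair signs. Each application multiplies the second moment and the weight bound by at most $1+2C_1/m$. The result $X'$ satisfies
$$X'\in\mathcal N_{m-j}^{(1+\eta^2)(M+1)},\qquad\mathbb E[X'\mid X]=X,\qquad\mathbb E\|X'-X\|^2\le\eta^2\,\mathbb E\|X\|^2 .$$

Put $Y=W+(1-\eta)X'$. It has at most $m$ neurons, and its weights have $\ell^1$-norm at most $1+(1-\eta/2)(M+1)\le M$. Since
$$Y-v=-\eta X+(1-\eta)(X'-X),$$
it has the required mean, and $\mathbb E\|Y-v\|^2\le2\eta^2\,\mathbb E\|X\|^2$. Thus (3) holds with $b^2=2\,\mathbb E\|W-w\|^2\lesssim j^{-2\alpha}$.

*Conclusion.* If $M<4/\eta$, then $(\eta/M)^{1/(1+s)}\ge\eta^2/4$, so the first construction suffices. Hence, whenever $m_{\rm eff}\ge C_0$, one of the constructions is available with $j\gtrsim m_{\rm eff}$. Proposition 5 gives the tracking bound. Applied to the constant trajectory $u^n=u^*$, it bounds the floor.

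It remains to show $\mathcal E_\kappa\lesssim1$ when $m_{\rm eff}<C_0$. The choice $Y=(1-\eta)v$ gives (4) with $w=0$ and $b=\zeta=0$. Since $\|\nabla\mathcal F[0]\|\le\kappa\|u^*\|\le\kappa$,
$$\langle\nabla\mathcal F[v],v\rangle\ge\|v\|^2-\kappa\|v\|\ge\tfrac34\|v\|^2-\kappa^2 .$$
Therefore $(1+\tau/2)\|v^{n+1}\|^2\le\|v^n\|^2+2\tau\kappa^2$, and $\limsup_n\|v^n\|\le2\kappa$. ∎

**Remark 7 (Two extensions).**

(i) The first construction uses only Lemma 2(c). It applies to any bounded dictionary in any Hilbert space with that property, and gives the effective width $m(\tau/M)^{1/(1+s)}$. The value $s=0$ is always admissible. For shallow tanh networks under any input distribution, with $\mathcal B$ the corresponding variation ball, the floor is thus $O(\sqrt{M/(m\tau)})$ with a constant depending only on $\kappa$.

(ii) Suppose $M=\infty$ and $u^*$ is a ReLU$^k$ network with at most $c\tau^2m$ neurons. The second construction with $W=w=u^*$ has $b=0$. Hence $\|v^n-u^*\|^2\le(1+\tau)^{-n}\|v^0-u^*\|^2+C\zeta/\tau$ from every initial network.

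## 4 Pinning and the Lower Bound

We now build networks from which no neuron is worth releasing. The neurons lie in one region of parameter space, while the force acts in another. Since $G(\cdot\,;v)$ is $(1+1/\tau)$-strongly convex, a point $y_0\in\mathcal N_m^M$ is its unique minimizer on $\mathcal N_m^M$ whenever
$$|\langle\nabla G(y_0;v),y-y_0\rangle|\le\frac1{2\tau}\|y-y_0\|^2\qquad\text{for all }y\in\mathcal N_m.\tag{5}$$

### 4.1 Global Normal Directions

Fix disjoint balls $U_1,U_2\subset B(0,2)$. For each $m$, choose disjoint balls $B(y_i,h)\subset U_1$, $1\le i\le m$, with $h\asymp m^{-1/d}$. We can arrange that there is a network
$$o_m=\sum_{i=1}^m\omega_i\Phi(y_i),\qquad1\le|\omega_i|\le C,\qquad\|o_m\|\lesssim m^{1/2-s}.\tag{6}$$

For $m<k+2$ this is trivial. Otherwise, place the points in collinear runs of spacing $2h$, each containing between $k+2$ and $2k+3$ points. On each run, use the alternating binomial coefficients. This is a finite difference of order at least $k+1$, so by Lemma 2(a) it has norm $\lesssim h^{k+1/2}\asymp m^{-s}$. The parallelogram law gives signs for the runs that yield (6).

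**Claim.** *For each $j\ge1$ there is a smooth $r_j\in\mathcal B$, independent of $m$, with $\|r_j\|\asymp j^{-\alpha}$ and $r_j\perp\Phi(y)$ for all $y\in U_1$. If $u=\sum_{i=1}^m a_i\Phi(y_i)$ and all $|a_i|\ge a>0$, then*
$$|\langle r_j,v-u\rangle|\lesssim\frac{m^s}{a\,j^{1+s}}\,\|v-u\|^2\qquad\text{for all }v\in\mathcal N_m.\tag{7}$$

**Proof.** Fix $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$. Let $\psi$ be a signed sum of $q$ translates of $\chi(\cdot/\rho)$ with disjoint supports, where $\rho\le1$. For each fixed $\sigma\ge0$,
$$\|\psi\|_{H^\sigma}\asymp\sqrt q\,\rho^{d/2-\sigma}.\tag{8}$$
This is immediate for integer $\sigma$. Both inequalities extend to other $\sigma$ because $\sigma\mapsto\log\|\psi\|_{H^\sigma}$ is convex.

Take $\psi$ to be a sum of $j$ such bumps in $U_2$, with $\rho\asymp j^{-1/d}$, and set $r_j=c\,j^{-2\alpha}g_\psi$. For small $c$, Lemma 2(b) and (8) give all the stated properties except (7).

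Let $v\in\mathcal N_m$ have $q$ neurons with sites in $U_2$. Let $\psi'$ be the sum of those bumps of $\psi$ whose supports contain one of these sites. There are at most $q$ of them. The function $g_{\psi-\psi'}$ is orthogonal to every neuron of $u$ and of $v$. Hence, by (8),
$$|\langle r_j,v-u\rangle|\lesssim j^{-2\alpha}\|g_{\psi'}\|\,\|v-u\|\lesssim\sqrt q\,j^{-1-s}\|v-u\|.\tag{9}$$

Since $v$ has only $m$ neurons, at least $q$ of the balls $B(y_i,h)$ contain no site of $v$. Let $\psi''$ be the sum of $\operatorname{sign}(a_i)\chi((\cdot-y_i)/h)$ over $q$ such balls. Then
$$qa\le\langle g_{\psi''},u-v\rangle\lesssim\sqrt q\,m^s\|v-u\|.\tag{10}$$
Substituting the resulting bound on $\sqrt q$ into (9) gives (7). ∎

### 4.2 Pinned Trajectories

**Theorem 8 (Pinning).** *Let $m\ge1$, $M\in[1,\infty]$ and $\tau\in(0,1]$.*

(a) *There are $p\in\mathcal N_m^1$ and $f\in\mathcal B$ such that, for $\mathcal F=\frac12\|\cdot-f\|^2$, the only neural MMS sequence starting at $p$ is constant, and*
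$$\|p-f\|\gtrsim\min\{1,(m\tau^{1/(1+s)})^{-\alpha}\}.$$

(b) *If $\kappa>1$, there is a quadratic energy with $u^*\in\mathcal B$ such that the neural MMS sequence starting at $0$ exists, is unique, and satisfies*
$$\lim_{n\to\infty}\|v^n-u^*\|\gtrsim\min\{1,m_{\rm eff}^{-\alpha}\}.$$

**Proof.** Let $p=\frac1{4m}\sum_i\Phi(y_i)$. Then $\|p\|\ge\int p=:c_0$, where $c_0\in(0,\frac14]$ is independent of $m$.

(a) Put $f=p+\frac12r_j$, so that $\nabla G(p;p)=-\frac12r_j$. By (7) with $a=1/(4m)$, condition (5) holds for $j=\lceil Cm\tau^{1/(1+s)}\rceil$.

(b) *Step 1: the limiting network.* Set
$$\epsilon=\frac{\kappa-1}{24(\kappa+1)},\qquad r=\epsilon c_0r_j,\qquad a=c_1\min\Big\{\frac Mm,\ j^{-\alpha}m^{s-1/2}\Big\},$$
with $j$ to be chosen. Then $r\in\frac12\mathcal B$ and $\|r\|\le\epsilon\|p\|$. By (6), we can fix $c_1$, independently of $j$, so that $ao_m\in\mathcal N_m^{M/2}$ and $\|ao_m\|\le\epsilon\|r\|$.

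Let $o=ao_m$ if $a\ge1/(2m)$, and $o=0$ otherwise. In both cases, $u=p+o$ lies in $\mathcal N_m^M$ and all its weights have modulus at least $a/2$. By (7),
$$|\langle r,y-u\rangle|\le\Lambda\|y-u\|^2\quad(y\in\mathcal N_m),\qquad\Lambda=C\max\Big\{\frac{(m/j)^{1+s}}M,\ (m/j)^{1/2}\Big\}.\tag{11}$$
Choose $j=\lceil C_2m_{\rm eff}\rceil$, with $C_2$ so large that $\kappa\Lambda\le1/(2\tau)$.

*Step 2: the energy.* Define
$$z=\lambda p-o,\qquad\lambda=\frac{\|r\|^2+\langle u,o\rangle}{\langle u,p\rangle}.$$
Then $u\perp r$, $z\perp r$ and $\langle u,z\rangle=\|r\|^2$. From $\|o\|\le\epsilon\|r\|\le\epsilon^2\|p\|$ we get
$$|\lambda|\,\|p\|\le\frac{2+\epsilon^2}{1-\epsilon^2}\,\epsilon\|r\|\le3\epsilon\|r\|.$$
Hence $|\lambda|\le1$ and $\|z\|\le4\epsilon\|r\|$.

On the plane $Z=\operatorname{span}\{u,r+z\}$, define a linear map $S_0:Z\to\mathcal H$ by
$$S_0u=-r,\qquad S_0(r+z)=-z.$$
It is symmetric on $Z$, because $\langle S_0u,r+z\rangle=-\|r\|^2=\langle u,S_0(r+z)\rangle$. The cosine of the angle between the two spanning vectors is at most $2\epsilon$ in modulus. The map $S_0$ multiplies each of their lengths by at most $4\epsilon$. Therefore $\|S_0\|\le8\epsilon$.

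Let $P$ be the orthogonal projector onto $Z$. The operator $S=S_0P+(S_0P)^*-PS_0P$ is a self-adjoint extension of $S_0$, with $\|S\|\le24\epsilon$. Put $\bar\kappa=(\kappa+1)/2$ and
$$\mathcal F[v]=\bar\kappa\Big(\tfrac12\langle(I+S)v,v\rangle-\langle u,v\rangle\Big).$$
Its Hessian has spectrum in $[1,\kappa]$. Since $(I+S)(u+r+z)=u$, its minimizer is
$$u^*=u+r+z=(1+\lambda)p+r\in\mathcal B .$$

*Step 3: the iterates.* For $\rho\in\mathbb R$ we have $\nabla\mathcal F[\rho u]=\bar\kappa\big((\rho-1)u-\rho r\big)$. With $\rho_n=1-(1+\bar\kappa\tau)^{-n}$, this gives
$$\nabla G(\rho_{n+1}u;\rho_nu)=-\bar\kappa\rho_{n+1}r .$$
Since $\mathcal N_m$ is a cone, (11) implies $\rho|\langle r,y-\rho u\rangle|\le\Lambda\|y-\rho u\|^2$ for $\rho>0$. Thus (5) holds at every step, and $v^n=\rho_nu$ is the unique sequence starting at $0$. Its limit $u$ satisfies
$$\|u-u^*\|=\|r+z\|\ge\|r\|\gtrsim j^{-\alpha}.\qquad∎$$

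Theorems 6 and 8(b) together prove Theorem 1.

**Remark 9 (The pinned networks are regular).** In (a), inequality (10) forces $q=0$ for $v$ near $p$. Hence $\mathcal F[v]=\mathcal F[p]+\frac12\|v-p\|^2$ on a neighborhood of $p$ in $\mathcal N_m$. For $k\ge1$, the Jacobian of $(a_i,\theta_i)_i\mapsto\sum_i a_i\varphi_{\theta_i}$ is injective at the parameters of $p$. To see this, test against $g_\psi$ with the value and gradient of $\psi$ prescribed at each $y_i$. Pinning therefore needs neither a degenerate Jacobian nor an imperfect inner solver.

## 5 Consequences for the Choice of the Time Step

We specialize to regression, $\mathcal F=\frac12\|\cdot-f\|^2$, with $u^0,f\in\mathcal B$. Here
$$u(t)=f+e^{-t}(u^0-f),\qquad u^n=f+(1+\tau)^{-n}(u^0-f),$$
so the exact iterates stay in $\mathcal B$. An elementary estimate gives
$$\sup_n\big|(1+\tau)^{-n}-e^{-n\tau}\big|\asymp\tau.\tag{12}$$
In this section $M$ is fixed, and constants may depend on it.

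**Corollary 10 (Inverse CFL condition).** *Let $m\to\infty$ and $\tau=\tau_m\to0$. Put $\tau_c=m^{-1-s}$ if $M<\infty$, and $\tau_c=m^{-1/2}$ if $M=\infty$.*

(a) *If $\tau/\tau_c\to\infty$, $v^0\to u^0$ and $\zeta=o(\tau)$, then $\sup_n\|v^n-u(n\tau)\|\to0$.*

(b) *If $\tau/\tau_c\to0$, take $u^0=0$ and the fixed smooth target $f=r_1\ne0$. There are initial networks $v^0\to u^0$ for which $\max_{n\tau\le T}\|v^n\|\to0$ for every $T<\infty$.*

**Proof.** The two hypotheses on $\tau$ are equivalent to $m_{\rm eff}\to\infty$ and $m_{\rm eff}\to0$, respectively. Part (a) follows from Theorem 6 and (12).

For (b), set
$$a=c\,m_{\rm eff}^{1/4}\min\{M/m,\ m^{s-1/2}\},\qquad v^n=(1+\tau)^{-n}a\,o_m .$$
By (6), for large $m$ these networks lie in $\mathcal N_m^M$ and have norm $\lesssim m_{\rm eff}^{1/4}$. Also $\nabla G(v^n;v^{n-1})=-r_1$.

For $n\tau\le T$, the weights of $v^n$ have modulus at least $e^{-T}a$. The coefficient in (7), multiplied by $\tau$, is then
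$$\lesssim e^Tm_{\rm eff}^{-1/4}\max\{\tau m^{1+s}/M,\ \tau m^{1/2}\}\le e^Tm_{\rm eff}^{1/4}\longrightarrow0 .$$
By (5), for large $m$ the $v^n$ are the unique iterates up to time $T$. ∎

**Corollary 11 (Optimal step).** *Let $M<\infty$. The supremum of $\sup_n\|v^n-u(n\tau)\|$ over $f\in\mathcal B$ and neural MMS sequences with $v^0=u^0\in\mathcal N_m^1$ is of order*
$$\tau+\min\{1,(m\tau^{1/(1+s)})^{-\alpha}\}.$$
*Its infimum over $\tau$ is of order $m^{-(1+s)(1+2s)/(3+4s)}$, and a step of that same order achieves it.*

**Proof.** The upper bound follows from Theorem 6 and (12), or from $\|v^n\|\le M$ when $m_{\rm eff}<C_0$.

For $u^0=0$ and $f=\varphi_\theta$ we have $v^n=u^n$, so (12) gives the first term of the lower bound. Theorem 8(a) gives the second. Balancing the two terms gives the last assertion. ∎

Since $(1+s)(1+2s)/(3+4s)<\alpha$, no constant step lets the scheme follow all these flows at the approximation rate of its own networks.

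## 6 Conclusions

In the worst case, the neural MMS with width $m$ has the accuracy associated with width $m_{\rm eff}$. The loss comes from the price that the proximal term puts on releasing a neuron, so it persists under exact inner solves. Bounding the outer weights lowers this price. It changes the usable fraction of the width from $\tau^2$ to $\tau^{2d/(2d+2k+1)}$.

Our results have three limitations.

- The lower bounds are worst-case statements, and the energies in Theorem 8 depend on $m$, $M$ and $\tau$. They do not describe typical random initializations.
- For least squares ($\kappa=1$), the floor is determined for each fixed finite $M$, and the critical step is determined for every $M$. For $M=\infty$, Theorems 6 and 8(a) only bracket the floor.
- We have no matching lower bounds for analytic activations or deep networks.

## Appendix A. Deferred Proofs

### A.1 A Localization Inequality

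The following Hardy-type estimate uses the fact that $\beta-d/2=k+\frac12$ is not an integer.

**Lemma 12.** *Let $\chi_1,\dots,\chi_J\in C_c^\infty(\mathbb R^d)$ have disjoint supports. Suppose that $\chi_l$ is supported in $\{0<|y-\xi_l|\le1\}$ and that $|\partial^\gamma\chi_l(y)|\le C_\gamma|y-\xi_l|^{-|\gamma|}$ for all $\gamma$. Let $P_l$ denote the Taylor polynomial of degree $k$ at $\xi_l$. Then, for $\psi_l\in H^\beta(\mathbb R^d)$,*
$$\Big\|\sum_l\chi_l(\psi_l-P_l\psi_l)\Big\|_{H^\beta}^2\lesssim\sum_l\|\psi_l\|_{H^\beta}^2,$$
*with a constant depending only on $d$, $k$ and the $C_\gamma$.*

**Proof.** Fix an integer $N>\beta$, and drop the index $l$ for now. Let $\psi=\sum_{\nu\ge0}\psi^\nu$ be a Littlewood–Paley decomposition. Put
$$c_\nu=2^{\nu\beta}\|\psi^\nu\|_{L^2},\qquad\tilde c_\mu=\sum_\nu2^{-|\mu-\nu|/2}c_\nu .$$
Then $\sum_\mu\tilde c_\mu^2\lesssim\|\psi\|_{H^\beta}^2$. Bernstein's inequalities give
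$$\|\partial^\gamma\psi^\nu\|_{L^2}\lesssim2^{\nu(|\gamma|-\beta)}c_\nu,\qquad\|\partial^\gamma\psi^\nu\|_{L^\infty}\lesssim2^{\nu(|\gamma|-k-1/2)}c_\nu .\tag{13}$$
In particular, the series converges in $C^k$.

Use a dyadic partition of unity to write $\chi=\sum_{\mu\ge0}\chi^\mu$, a finite sum. Here $\chi^\mu$ is supported where $2^{-\mu-1}\le|y-\xi|\le2^{-\mu+1}$, and $|\partial^\gamma\chi^\mu|\lesssim2^{\mu|\gamma|}$. Regrouping gives $\chi(\psi-P\psi)=\sum_\nu h^\nu$, where
$$h^\nu=\psi^\nu\sum_{\mu<\nu}\chi^\mu+\chi^\nu q^\nu,\qquad q^\mu=\sum_{\nu\le\mu}(\psi^\nu-P\psi^\nu)-\sum_{\nu>\mu}P\psi^\nu .$$

On the support of $\chi^\mu$, for $|\gamma|\le N$, Taylor's theorem and (13) give
$$|\partial^\gamma(\psi^\nu-P\psi^\nu)|\lesssim2^{\mu(|\gamma|-k-1)}\,2^{\nu/2}c_\nu\quad(\nu\le\mu),$$
$$|\partial^\gamma P\psi^\nu|\lesssim2^{\mu(|\gamma|-k)}\,2^{-\nu/2}c_\nu\quad(\nu>\mu).$$
Thus $|\partial^\gamma q^\mu|\lesssim2^{\mu(|\gamma|-k-1/2)}\tilde c_\mu$ on this support, whose volume is $\lesssim2^{-\mu d}$. By the Leibniz rule and (13),
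$$\|h^\nu\|_{H^\sigma}\lesssim2^{\nu(\sigma-\beta)}\tilde c_\nu\qquad(\sigma=0,N).$$

Now restore $l$ and put $\Psi^\nu=\sum_lh_l^\nu$. The summands have disjoint supports, so their squared $L^2$-norms and squared $H^N$-norms add. Since $0<\beta<N$,
$$\sum_{\nu\ge0}4^{-\nu\beta}(1+2^{-\nu}|\omega|)^{-2N}\lesssim(1+|\omega|)^{-2\beta}\qquad(\omega\in\mathbb R^d).$$
The Cauchy–Schwarz inequality on the Fourier side therefore gives
$$\Big\|\sum_\nu\Psi^\nu\Big\|_{H^\beta}^2\lesssim\sum_\nu\Big(4^{\nu\beta}\|\Psi^\nu\|_{L^2}^2+4^{\nu(\beta-N)}\|\Psi^\nu\|_{H^N}^2\Big)\lesssim\sum_{l,\nu}\tilde c_{l,\nu}^{\,2}.\qquad∎$$

### A.2 Proof of Lemma 4

For an annulus $\mathcal A=\{r\le|y-\xi|<R\}$ with $0\le r<R<\infty$, write $2\mathcal A=\{r/2\le|y-\xi|<2R\}$. We use the Euclidean case of a theorem of Grigor'yan, Netrusov and Yau (2004, Theorem 1.1):

> For every finite non-atomic Borel measure $\nu$ on $\mathbb R^d$ and every $J\ge1$, there are $J$ annuli $\mathcal A_l$ with $\nu(\mathcal A_l)\ge c_d\,\nu(\mathbb R^d)/J$ such that the $2\mathcal A_l$ are pairwise disjoint.

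Let $v=\sum_{i=1}^na_i\varphi_{\theta_i}$ with $\sum_i|a_i|\le A$. We may assume that $v\ne0$ and that the $\theta_i$ are distinct, since otherwise $z=0$ works. Put $D=\binom{d+k}k$ and $N_0=6D+1$.

*Step 1: sites.* After a rotation, chosen by averaging, at least $cn$ of the $\theta_i$ lie in $\theta(B(0,1))$. Call their sites *marked*.

We have $\varphi_\theta+(-1)^k\varphi_{-\theta}=(\theta\cdot x)^k$. Each neuron with a site $y_i$ can therefore be written as
$$a_i\varphi_{\theta_i}=b_i\Phi(y_i)+\pi_i,$$
where $b_i=\pm a_i$ and $\pi_i$ is either $0$ or $\pm a_i(\theta(y_i)\cdot x)^k$. Sums involving $y_i$ below run over these neurons. Since $\pi_i$ has parity $(-1)^k$, Lemma 2(b) gives
$$\sum_ib_i\psi(y_i)=\langle g_\psi,v\rangle.\tag{14}$$

*Step 2: shells.* Let $\Delta$ be the least distance between two marked sites. Spread unit mass uniformly over a ball around each marked site, with radius at most $\Delta/100$ and contained in $B(0,1)$. For $n\ge n_0$, the quoted theorem gives $\gtrsim n$ annuli of mass at least $N_0+1$ with disjoint doubles.

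Only $O(1)$ of them have $R>1/4$. Indeed, take a point $y\in\mathcal A\cap B(0,1)$ of such an annulus.

- If $|y-\xi|\ge1/8$, then $2\mathcal A\supset B(y,1/16)$.
- Otherwise, $\mathcal A\supset\{1/8\le|\cdot-\xi|<1/4\}$.

In either case $2\mathcal A\cap B(0,2)$ has volume at least $c$. Discard these annuli. There remain $J\gtrsim n$, each with $|\xi_l|<5/4$ and $2\mathcal A_l\subset B(0,2)$.

Each $\mathcal A_l$ meets at least $N_0+1$ of the small balls. At most one of their centers is closer than $\Delta/2$ to $\xi_l$. The others have distances from $\xi_l$ in an interval $[r',R']$ with $r'>0$, $r'\ge r/1.02$ and $R'\le R/0.98$.

Choose a cutoff $0\le\chi_l\le1$ that equals $1$ on $\{r'\le|y-\xi_l|\le R'\}$ and is supported in
$$\{\tfrac23r'\le|y-\xi_l|\le\tfrac32R'\}\subset2\mathcal A_l .$$
Taking a product of two rescaled fixed profiles ensures the hypotheses of Lemma 12. Each $\chi_l$ equals $1$ at $N_0$ or more marked sites.

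*Step 3: two small pieces.* For scalar or $\mathcal H$-valued $\psi$, define
$$\mu_l(\psi)=\sum_ib_i\chi_l(y_i)\psi(y_i).$$
Put
$$z_l=\mu_l(\Phi-P_l\Phi),\qquad A_l=\sum_i|a_i|\chi_l(y_i).$$
By Lemma 2(a), there is $\psi_l$ equal to $\langle z_l,\Phi(\cdot)\rangle$ on $B(0,2)$ with $\|\psi_l\|_{H^\beta}\lesssim\|z_l\|$. Let $\Psi=\sum_l\chi_l(\psi_l-P_l\psi_l)$. Then (14) and Lemma 12 give
$$\sum_l\|z_l\|^2=\sum_ib_i\Psi(y_i)=\langle g_\Psi,v\rangle\lesssim\|v\|\Big(\sum_l\|z_l\|^2\Big)^{1/2}.$$
Thus $\sum_l\|z_l\|^2\lesssim\|v\|^2$. Also $\sum_lA_l\le A$. By Markov's inequality, two indices, say $l=1,2$, satisfy
$$\|z_l\|\lesssim\|v\|/\sqrt n,\qquad A_l\lesssim A/n .$$

*Step 4: replacing the Taylor polynomial by neurons.* Fix $l\in\{1,2\}$. Lemma 2(a) gives $\|z_l\|\lesssim A_l$. We can therefore choose $\rho\in(0,\frac14]$ with
$$\|z_l\|\lesssim A_l\,\rho^{k+1/2}\lesssim\|v\|/\sqrt n .\tag{15}$$
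Fix $e_1,\dots,e_D\in B(0,1)$, unisolvent for polynomials of degree at most $k$. Let $L_q$ be the Lagrange basis for the nodes $\hat y_q=\xi_l+\rho e_q$, and put $c_q=\mu_l(L_q)$.

To bound $c_q$, fix $\chi\in C_c^\infty(B(0,1))$ equal to $1$ near the origin, and let $\psi=L_q\,\chi((\cdot-\xi_l)/\rho)$. Then
$$P_l\psi=L_q,\qquad|\psi|\lesssim1,\qquad\|\psi\|_{H^\beta}\lesssim\rho^{-k-1/2}.$$
Since $\langle g_\psi,z_l\rangle=\mu_l(\psi)-c_q$, inequality (15) gives
$$|c_q|\lesssim A_l+\rho^{-k-1/2}\|z_l\|\lesssim A_l .$$

The functional $\mu_l$ agrees with $\sum_qc_q\delta_{\hat y_q}$ on polynomials of degree at most $k$. Hence
$$\tilde z_l:=\mu_l(\Phi)-\sum_qc_q\Phi(\hat y_q)=z_l-\sum_qc_q(\Phi-P_l\Phi)(\hat y_q).$$
By Lemma 2(a) and (15),
$$\|\tilde z_l\|\lesssim\|z_l\|+A_l\rho^{k+1/2}\lesssim\|v\|/\sqrt n .$$

*Step 5: counting neurons.* We have
$$\tilde z_l=\sum_i\chi_l(y_i)a_i\varphi_{\theta_i}-w_l,\qquad w_l=\sum_i\chi_l(y_i)\pi_i+\sum_qc_q\Phi(\hat y_q).$$
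The homogeneous polynomials of degree $k$ on $\mathbb R^{d+1}$ have a basis of $D$ fixed powers $(\theta\cdot x)^k$. Each power is a combination of two neurons. Therefore $w_l\in\mathcal N_{3D}^{CA_l}$.

Put $z=\tilde z_1-\tilde z_2$, so that $\|z\|^2\lesssim\|v\|^2/n$. In $v+z$, every original neuron with $\chi_2(y_i)=1$ has coefficient zero. In $v-z$, the same holds for those with $\chi_1(y_i)=1$. Both networks thus have at most $n-N_0+6D=n-1$ neurons. Their weights have $\ell^1$-norm at most
$$A+C(A_1+A_2)\le(1+C_1/n)A .\qquad∎$$
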